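# CONFIDENCE REGIONS FOR STOCHASTIC APPROXIMATION WITHOUT A CENTRAL LIMIT THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The error of a stochastic approximation algorithm is often judged from the disagreement among independent replications. The usual justification is a central limit theorem, which can fail when the gain is too small, the Hessian is singular or missing, or the optimizer lies on a boundary. We give a justification that needs no limit theorem. We assume that the mean gradient never points away from the optimizer and that a bound on the second moment of the gradient estimator is known. For constant-gain runs with added noise and a geometric number of iterations, the endpoints of two or more replications give a confidence region that is valid for every gain, starting point and budget. Its chi-square critical value is sharp in dimensions two and higher. On a compact feasible set, the replications can also select the gain. For concave objectives whose modulus of flatness grows at most polynomially, the resulting radius matches a lower bound for that same objective under Gaussian noise. The match is up to constants depending on the dimension and the growth condition, with no logarithmic loss.

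## 1 INTRODUCTION

A stochastic approximation algorithm returns a random point, and its user needs to know how far that point is from the optimizer $\theta^*$. Hsieh and Glynn (2002) proposed running the Robbins-Monro (R-M) algorithm several times and applying Hotelling's statistic to the endpoints. The unknown Hessian cancels from this statistic. However, the argument requires the Hessian to exist, to be non-singular, and to be large relative to the reciprocal of the gain. They left open what to do when the gain is too small.

Later methods based on covariance estimation (Chen et al. 2020), batch means (Zhu and Dong 2019) and parallel runs (Zhu et al. 2024) also rest on a normal approximation. Blanchet, Glynn, and Yang (2026) allow infinite variance, and again use a limit law. The sample-splitting regions of Takatsu and Kuchibhotla (2025) adapt to irregular problems, but require the sample objective at every candidate parameter.

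When only noisy gradients are available, the closest results are one-dimensional. Zhu et al. (2016) identified a modulus that measures the difficulty of an individual convex problem, and attained it for point estimation on the line up to logarithmic factors. Yu, Banerjee, and Ritov (2025) give an adaptive root-finding procedure with confidence sequences. Both use bisection. In several dimensions, Juditsky and Nesterov (2014) adapt point estimates to unknown uniform convexity at a logarithmic cost.

This paper shows that replication measures the error even when there is no limit law. The reason is that only an outward drift could hold the iterates in a thin shell far from $\theta^*$, and the R-M drift is never outward. Two runs are therefore unlikely to agree much more closely than they approach $\theta^*$, unless their steps were too short to separate them. That exception can be checked from the gain and the run length.

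Section 2 makes this precise, and Section 3 derives the confidence regions. Section 4 uses replications to choose the gain and proves upper and lower bounds on the radius. Section 5 analyzes two models that show the limits of the theory. Section 6 concludes.

## 2 A DISPERSION INEQUALITY FOR STOCHASTIC APPROXIMATIONS

We wish to maximize $\alpha(\theta)$ over a closed convex set $\Theta\subseteq\Re^d$. Let $\Pi$ be the Euclidean projection onto $\Theta$. A simulation at $\theta\in\Theta$ returns a random vector $Z(\theta)$ with mean $g(\theta)$. Given the past, its law depends only on $\theta$.

**Assumption A.** There are a point $\theta^*\in\Theta$ and a known constant $G>0$ such that, for all $\theta\in\Theta$:

i) $\langle g(\theta),\theta-\theta^*\rangle\le 0$;

ii) $E\|Z(\theta)\|^2\le G^2$.

Condition i) is the non-strict form of condition iii) of Hsieh and Glynn (2002). It holds at every maximizer when $\alpha$ is concave and $g$ is a supergradient. It does not require concavity or continuity, or even that $g$ be a gradient. Condition ii) is the only quantitative information that the user supplies.

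A *replication* is specified by a starting point $\theta_{\rm in}\in\Theta$, a gain $a>0$, a mean length $n\ge1$ and a design constant $\kappa>0$. Put

$$c=\frac{aG}{\sqrt\kappa},\qquad q=\frac1{n+1},\qquad L=aG\sqrt{n+1}.$$

Let $\xi_0,\xi_1,\ldots$ be independent copies of $\xi$, a standard normal vector multiplied by the square root of an independent unit exponential. Compute

$$x_0=\theta_{\rm in}+c\xi_0,\qquad x_{j+1}=\Pi x_j+aZ_{j+1}(\Pi x_j)+c\xi_{j+1}. \tag{1}$$

The *endpoint* is $X=x_N$, where $N$ is independent of the run and $P(N=j)=q(1-q)^j$ for $j\ge0$. A replication uses $n$ gradient evaluations on average.

Added noise (Gelfand and Mitter 1991) and random stopping (Ghadimi and Lan 2013) are familiar devices. Our particular choices give two exact identities. If $v$ has compact support and a Lipschitz gradient, then

$$Ev(y+c\xi)=v(y)+\frac{c^2}{2}E\Delta v(y+c\xi), \tag{2}$$

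where $\Delta$ is the Laplacian. For smooth $v$, this holds because $c\xi$ has characteristic function $(1+c^2\|t\|^2/2)^{-1}$. The general case follows by mollification, since $\xi$ has a density. Also, for any sequence $(u_j)$ of at most polynomial growth,

$$Eu_N=qu_0+(1-q)Eu_{N+1}. \tag{3}$$

Define

$$\Lambda(r)=(d+\kappa)\log r+(1+2\kappa)\frac rL .$$

**Theorem 1.** *Under Assumption A, the function $F(r)=P(\|X-\theta^*\|\le r)$ is positive and locally Lipschitz on $(0,\infty)$, and $F'\le\Lambda'F$ almost everywhere. Consequently,*

$$\log F(r)-\log F(s)\le\Lambda(r)-\Lambda(s),\qquad 0<s<r. \tag{4}$$

**Proof.** Take $\theta^*=0$. The last noise term gives $X$ a positive density, so $F$ is positive and continuous.

Fix $0\le r_0<s<r$, and put $w=r-r_0$ and $\psi(x)=(\|x\|-r_0)_+^2$. This is the squared distance to a ball, so $\nabla\psi$ is 2-Lipschitz. Moreover, $\nabla\psi(x)$ is a non-negative multiple of $x$. Assumption A and the inequality $\|\Pi x\|\le\|x\|$ give

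$$E\psi(\Pi x+aZ(\Pi x))\le\psi(\Pi x)+a^2G^2\le\psi(x)+a^2G^2. \tag{5}$$

Set

$$v_\rho(x)=\big((\rho-r_0)^2-\psi(x)\big)_+,\qquad v(x)=\int_s^r v_\rho(x)\,d\rho .$$

If $\|x\|<\rho$, then (5) gives $Ev_\rho(\Pi x+aZ(\Pi x))\ge v_\rho(x)-a^2G^2$. If $\|x\|\ge\rho$, that expectation is at least $0=v_\rho(x)$. Hence

$$Ev(\Pi x+aZ(\Pi x))\ge v(x)-(r-s)a^2G^2I(\|x\|<r). \tag{6}$$

The function $v$ has compact support, and its gradient $-(r-\max(\|x\|,s))_+\nabla\psi(x)$ is Lipschitz. For $\|x\|<r$, we have $0\le\Delta\psi\le2+2(d-1)w/r$ almost everywhere. Therefore

$$\tfrac12\Delta v(x)\ge(s-r_0)I(s<\|x\|<r)-(r-s)\Big(1+\frac{(d-1)w}{r}\Big)I(\|x\|<r). \tag{7}$$

Apply (2) to each noise term in (1), and (6) to each gradient step. Then use (3) and discard $qv(\theta_{\rm in})\ge0$. The result is

$$Ev(X)\ge(1-q)\big[Ev(X)-(r-s)a^2G^2F(r)\big]+\frac{c^2}2E\Delta v(X).$$

Now $Ev(X)\le(r-s)w^2F(r)$, $a^2G^2/c^2=\kappa$ and $q/c^2=\kappa/L^2$. With (7), this yields

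$$(s-r_0)\frac{F(r)-F(s)}{r-s}\le F(r)\Big[1+\kappa+\frac{(d-1)w}{r}+\frac{\kappa w^2}{L^2}\Big].$$

The choice $r_0=0$ shows that $F$ is locally Lipschitz. At a point $r$ of differentiability, choose $r_0$ so that $w=\min(r,L)$, and let $s\uparrow r$. Then

$$\frac{F'(r)}{F(r)}\le\frac{d-1}{r}+\frac{1+\kappa}{w}+\frac{\kappa w}{L^2}\le\frac{d+\kappa}{r}+\frac{1+2\kappa}{L}.$$

Integration gives (4). □

The proof is a discrete form of Tanaka's occupation density argument. When $L=\infty$, inequality (4) says that $F(r)/r^{d+\kappa}$ is non-increasing. This is a weak form of the generalized unimodality of Olshen and Savage (1970).

Edelman (1990) and Paul and Kuchibhotla (2025) use unimodality, as an assumption, to obtain finite-sample confidence sets for a mode. Theorem 1 shows that the algorithm itself supplies such a property about $\theta^*$, in finite time and without stationarity.

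## 3 CONSTRUCTION OF CONFIDENCE REGIONS

Let $X_1,\ldots,X_m$ be the endpoints of $m\ge2$ independent replications with the same parameters. Put

$$S(\theta)=2\sum_{i=1}^m\Big[\max_l\Lambda(\|X_l-\theta\|)-\Lambda(\|X_i-\theta\|)\Big],$$

with $S(\theta)=\infty$ when $\theta$ is an endpoint. Select $z$ so that $P(\chi^2_{2m-2}<z)=\delta$, and let

$$\mathcal C=\{\theta:S(\theta)\ge z\}.$$

A candidate is thus rejected when the endpoints are too nearly equidistant from it.

**Theorem 2.** *Under Assumption A, the following hold for every $\theta_{\rm in}$, $a$, $n$ and $\kappa$.*

*a) $P(\theta^*\in\mathcal C)\ge1-\delta$.*

*b) Let $W=\max_l\sum_i\|X_l-X_i\|$. If $z/(2W)>(1+2\kappa)/L$, every point of $\mathcal C$ lies within distance*

$$\frac{d+\kappa}{z/(2W)-(1+2\kappa)/L}$$

*of an endpoint.*

*c) For all $K>1$ and $t>0$,*

$$P\Big(\max_{i=1,2}\|X_i-\theta^*\|>K\|X_1-X_2\|,\ \|X_1-X_2\|\le t\Big)\le1-\Big(1-\frac1K\Big)^{d+\kappa}e^{-(1+2\kappa)t/L}. \tag{8}$$

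**Proof.** Let $R_i=\|X_i-\theta^*\|$. The variables $E_i=-\log F(R_i)$ are independent unit exponentials. By (4),

$$S(\theta^*)\ge2\sum_{i=1}^m\big(E_i-\min_lE_l\big).$$

By memorylessness, the right-hand side has the $\chi^2_{2m-2}$ law. This proves a).

Concavity of $\Lambda$ and the triangle inequality give $S(\theta)\le2W\Lambda'(\min_i\|X_i-\theta\|)$, which proves b).

On the event in (8), we have $\min(R_1,R_2)>(1-1/K)\max(R_1,R_2)$ and $|R_1-R_2|\le t$. By (4),

$$|E_1-E_2|\le-(d+\kappa)\log(1-1/K)+(1+2\kappa)t/L.$$

Since $|E_1-E_2|$ is a unit exponential, c) follows. □

The right-hand side of (8) is at most $(d+\kappa)/K+(1+2\kappa)t/L$. The length $L$ is the distance typically covered by $n$ random steps of size $aG$. Agreement between runs is informative when it is close relative to $L$. A gain that is too small may make $\mathcal C$ large or unbounded, but it cannot spoil the coverage.

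Hsieh and Glynn (2002) also suggested using replications to look for multiple local maximizers. Theorem 2 gives a finite-sample test. Run two groups from different starting points, and reject condition i) if their regions are disjoint. Under Assumption A, this happens with probability at most $2\delta$.

Some noise is essential, since noiseless runs from the same point always agree. The next result shows that bounded, non-degenerate simulation noise suffices, at the cost of a larger constant.

**Proposition 1.** *Suppose that Assumption A holds, that $\|Z(\theta)\|\le G$, and that $E\langle Z(\theta),e\rangle^2\ge\sigma^2>0$ for all $\theta\in\Theta$ and all unit vectors $e$. Put $\nu=G^2/\sigma^2$. Let $\theta_0\in\Theta$ and $\theta_{j+1}=\Pi(\theta_j+aZ_{j+1}(\theta_j))$. Then, for $r>0$ and $\eta\ge0$,*

$$P(r\le\|\theta_N-\theta^*\|\le r+\eta)\le\frac{26\nu(\eta+2aG)}{\min(r,L)}. \tag{9}$$

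*Hence two independent copies $Y_1,Y_2$ of $\theta_N$ satisfy, for $t>0$,*

$$P(\|Y_1-Y_2\|\le t,\ \|Y_1-\theta^*\|>r+t)\le\frac{52\nu(t+aG)}{\min(r,L)}.$$

**Proof.** Take $\theta^*=0$. Put $b=aG$, $w=\min(r,L)$ and $\ell=\eta+2b$. We may assume that $\ell<w/(26\nu)$, since otherwise (9) is trivial.

With $r_0=r-w$, regard $\psi$ and $v_\rho$ from Theorem 1 as functions of the radius. Let $v$ be the integral of $v_\rho$ over $r-b\le\rho\le r+\eta+b$. Write $R=\|\theta\|$ and $R'=\|\theta+aZ(\theta)\|$. For almost every such $\rho$,

$$v_\rho(R')-v_\rho(R)=-I(R<\rho)\big(\psi(R')-\psi(R)\big)+|\psi(R')-\psi(\rho)|\,I(\rho\text{ lies between }R\text{ and }R').$$

Suppose that $r\le R\le r+\eta$. Then $R'$ lies in the range of integration, where $\psi$ has slope at least $w$. The last term therefore integrates to at least $w(R'-R)^2/2$. Also,

$$0\le R'-R-a\langle Z(\theta),\theta/R\rangle\le b^2/(2R)\le a\sigma/2,$$

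so $E(R'-R)^2\ge b^2/(4\nu)$. Together with (5), this shows that for every $\theta\in\Theta$,

$$Ev(R')\ge v(R)-\ell b^2+\frac{wb^2}{8\nu}I(r\le R\le r+\eta).$$

Projection can only increase $v$, and $v\le\ell(w+\eta+b)^2\le1.1\,\ell w^2$. Let $p$ be the probability in (9). By (3) and $1/n\le2b^2/L^2$,

$$\frac{wb^2}{8\nu}\,p\le\ell b^2+\frac{1.1\,\ell w^2}{n}\le3.2\,\ell b^2.$$

This proves (9). For the last assertion, condition on $Y_1$ and apply (9) with $\eta=2t$. □

## 4 CHOOSING THE GAIN

Validity holds for every gain, but a small region requires a good one. In this section, $\Theta$ is compact with known diameter $D>0$. Put $h(\theta)=\langle g(\theta),\theta^*-\theta\rangle\ge0$, and define the *modulus of flatness*

$$\omega(\varepsilon)=\sup\{\|\theta-\theta^*\|:\theta\in\Theta,\ h(\theta)\le\varepsilon\|\theta-\theta^*\|\}.$$

It is the greatest distance at which the mean pull towards $\theta^*$ can be as weak as $\varepsilon$, and is a variant of the modulus of Zhu et al. (2016). Since $\|g\|\le G$, we have $\omega(G)\ge D/2$.

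Fix a budget $B>0$ and $\delta\in(0,1/e]$, and let $K_0=2\cdot10^5$. The procedure below maintains a center $y$, a radius $r$ and a mean length $n$. Initially, $y\in\Theta$ is arbitrary, $r=D$ and $n=(K_0d)^2$. Each *stage* consists of three steps.

1. Put $M=\max(1,\lceil\log(B/(\delta n))\rceil)$. The stage has *charge* $(2M+1)n$. If this would bring the total charge above $B$, stop and report the closed ball with center $y$ and radius $r$.
2. Run $2M+1$ replications from $y$, with $\kappa=d$ and $a=r/(G\sqrt{n+1})$.
3. If some endpoint $X_l$ has at least $M$ other endpoints within distance $r/(800d)$, the stage *succeeds*: replace $(y,r)$ by $(\Pi X_l,r/2)$. Otherwise it *fails*: replace $n$ by $4n$.

Given the past, the charge of a stage is its expected cost. The expected number of gradient evaluations is therefore at most $B$.

Restarts with shrinking radii appear in Juditsky and Nesterov (2014), and selection of a majority cluster goes back to Nemirovski and Yudin (1983). Pflug (1988) and Sordello et al. (2019) use diagnostics to lower the gain. Here, Theorem 1 makes each halving a valid confidence statement without any knowledge of curvature.

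**Theorem 3.** *Suppose that Assumption A holds and $\Theta$ is compact. Put*

$$\varepsilon=24K_0\,dG\sqrt{\frac{\log(1/\delta)}{B}}.$$

*With probability at least $1-\delta$, the reported ball contains $\theta^*$ and its radius is at most*

$$6400\,d\,\sup_{s\ge1}2^{-s}\omega(s\varepsilon). \tag{10}$$

**Proof.** We first bound two kinds of error at one stage, conditionally on the past. Write $\rho=r/(800d)$, and note that $L=r$.

*False success.* Call a success false if $\|X_l-\theta^*\|>r/2$. For $u\ge r/4$, Theorem 1 gives $F'(u)\le11d/r$. Given such an $X_l$, each other endpoint therefore falls within $\rho$ of it with probability at most $22d\rho/r<1/36$. A false success has probability at most

$$(2M+1)\binom{2M}{M}36^{-M}\le3^{-M}.$$

*Needless failure.* Call a failure needless if

$$\|y-\theta^*\|\le r\quad\text{and}\quad\omega(K_0dG/\sqrt n)\le\rho/4. \tag{11}$$

Assume (11), and put $u_j=E\|x_j-\theta^*\|^2$. Since $E\|c\xi\|^2=a^2G^2$,

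$$u_0\le r^2+a^2G^2,\qquad u_{j+1}\le u_j-2aEh(\Pi x_j)+2a^2G^2.$$

By (3) and $qr^2=a^2G^2$, we obtain $2a(1-q)Eh(\Pi X)\le3a^2G^2$. Thus $Eh(\Pi X)\le3rG/\sqrt n$.

Under (11), $\|\theta-\theta^*\|>\rho/4$ implies $h(\theta)>K_0dG\rho/(4\sqrt n)$. Also, $E\|X-\Pi X\|\le2aG\le2r/\sqrt n$. Markov's inequality and $n\ge(K_0d)^2$ give

$$P(\|X-\theta^*\|>\rho/2)\le\frac{9600}{K_0}+\frac{6400}{K_0}<\frac1{12}.$$

The stage succeeds whenever $M+1$ endpoints lie within $\rho/2$ of $\theta^*$. A needless failure therefore has probability at most $\binom{2M+1}{M+1}12^{-M-1}\le3^{-M}$.

*All stages together.* We have $3^{-M}\le\delta n/B$, and the values of $n$ over the executed stages sum to at most $B/3$. With probability at least $1-\delta$, neither error ever occurs. We work on this event. By induction, every ball contains $\theta^*$.

*The radius.* Say that a stage has level $j$ if $n=n_j=4^j(K_0d)^2$. Since no failure is needless, a failure at level $j$ implies

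$$r<3200\,d\,\omega(2^{-j}G). \tag{12}$$

Put $\lambda=\log(1/\delta)\ge1$. If $n_0>B/(36\lambda)$, then $\varepsilon>G$, and (10) follows from $D\le2\omega(G)$. Otherwise, choose $J\ge0$ such that $n_J=B/(\beta\lambda)$ with $36\le\beta<144$. Then $2^{1-J}G\le\varepsilon$. If a failure occurs at level $J$, (12) gives (10).

Suppose instead that the procedure stops at a level no larger than $J$. The charge at level $J-i$ is at most

$$B\,4^{-i}\,\frac{7+2\log\beta+3i}{\beta}.$$

Each level has at most one stage that fails or is refused in step 1. If each level $J-i$ had fewer than $2^i$ successes, the total charge, including the refused stage, would be at most

$$\frac B\beta\sum_{i\ge0}2^{-i}(7+2\log\beta+3i)=B\,\frac{20+4\log\beta}{\beta}<B.$$

This contradicts the stopping rule. Hence some level $J-i$ has at least $s=2^i$ successes.

If $i<J$, then (12) at the preceding level bounds the final radius by $3200\,d\,2^{-s}\omega(s\varepsilon)$. If $i=J$, then $s\varepsilon\ge G$, and the final radius is at most $2^{-s}D\le2^{1-s}\omega(s\varepsilon)$. □

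For example, suppose that $h(\theta)\ge\mu\|\theta-\theta^*\|^p$ for some $\mu>0$ and $p>1$. Then $\omega(\varepsilon)\le(\varepsilon/\mu)^{1/(p-1)}$, and (10) is

$$O\Big(\big(\log(1/\delta)/B\big)^{1/(2p-2)}\Big).$$

The procedure is told neither $\mu$ nor $p$. For $p=2$, the rate is $B^{-1/2}$ however small the curvature, so there is no critical gain to be missed.

We next show that the order of the radius is optimal at individual objectives. Call a procedure *honest* if it covers each given maximizer with probability at least $1-\delta$ whenever $\alpha$ is continuous and concave, $g$ is a supergradient, and condition ii) holds. It may select its evaluation points adaptively and use all its observations. The procedure of Theorem 3 is honest. The following proof adapts the linear perturbation argument of Zhu et al. (2016).

**Proposition 2.** *Let $\alpha$ be continuous and concave on the compact set $\Theta$, with maximizer $\theta^*$ and supergradients satisfying $\|g\|\le G/4$. Let $Z(\theta)$ be normal with mean $g(\theta)$ and covariance $G^2I/(2d)$. Suppose that $\delta\le1/20$ and $B\ge4\log(1/\delta)$. If an honest procedure uses at most $B$ evaluations on average for this problem, then with probability at least $2/5$ its region has diameter at least*

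$$\frac12\,\omega\bigg(\frac G4\sqrt{\frac{\log(1/\delta)}{dB}}\bigg). \tag{13}$$

**Proof.** Let $\varepsilon_0$ be the argument of $\omega$ in (13), and put $\lambda=\log(1/\delta)$. We may assume that $\omega(\varepsilon_0)>0$. Choose $x\in\Theta$ with $\ell=\|x-\theta^*\|>0$ and $h(x)\le\varepsilon_0\ell$. By concavity, $\alpha(x)\ge\alpha(\theta^*)-\varepsilon_0\ell$.

Put $u=2\varepsilon_0(x-\theta^*)/\ell$, and let $\theta'$ maximize $\alpha(\theta)+\langle u,\theta-\theta^*\rangle$. Comparison with $x$ gives $\langle u,\theta'-\theta^*\rangle\ge\varepsilon_0\ell$. Hence $\|\theta'-\theta^*\|\ge\ell/2$.

The perturbed problem, with estimator $Z+u$, satisfies condition ii) because $\|u\|\le G/4$. Let $P$ and $P'$ be the laws of the procedure under the two problems. The chain rule for relative entropy gives

$$\mathrm{KL}(P,P')\le Bd\|u\|^2/G^2=\lambda/4.$$

Every event $H$ satisfies $P(H)\log(1/P'(H))\le\mathrm{KL}(P,P')+\log2$. Apply this to the event that the region misses $\theta'$. Under $P$, the region then contains both $\theta^*$ and $\theta'$ with probability at least

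$$1-\delta-\frac14-\frac{\log2}{\lambda}>\frac25. \tag{14}$$

Finally, let $\ell$ increase to $\omega(\varepsilon_0)$. □

Say that $\omega$ *grows at most polynomially* if $\omega(s\varepsilon)\le C_0s^\gamma\omega(\varepsilon)$ for all $s\ge1$ and $\varepsilon>0$. In that case, (10) and (13) differ by a factor depending only on $d$, $C_0$ and $\gamma$. Thus one procedure has the optimal order, in both $B$ and $\delta$, at every such problem in Proposition 2. The comparison includes honest procedures designed for that particular objective.

## 5 TWO MODELS

### 5.1 Model 1

The first model shows that Theorem 2 is sharp. Let $d\ge2$, and let $\Theta$ be the intersection of the unit ball with a closed convex cone having non-empty interior. For $0<a<1$, take $\alpha(\theta)=-a^2\|\theta\|^2/2$ and

$$Z(\theta)=-a^2\theta\pm(1-a^4\|\theta\|^2)^{1/2}e(\theta).$$

Here the sign is fair, and $e(\theta)$ is a measurable choice of unit vector orthogonal to $\theta$. Assumption A holds with $G=1$ and the unique maximizer $\theta^*=0$. Take $\theta_{\rm in}=0$ and $n=a^{-3}$, and fix $\kappa$.

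**Proposition 3.** *As $a\to0$, $\|X\|^{d+\kappa}$ converges weakly to the uniform law on $[0,1]$. Consequently, $P(\theta^*\in\mathcal C)\to1-\delta$ for every $m\ge2$.*

**Proof.** Let $\varrho(x)=\|x-\Pi x\|$. Fix a ball in $\Theta$ with center $y$ and radius $b>0$. Then

$$\|\Pi x-y\|^2\le\|x-y\|^2-2b\varrho(x).$$

The remaining part of an iteration increases the expected squared distance to $y$ by $O(a^2)$. So (3) gives $E\varrho(X)=O(a^2)$. Also $E\varrho(X)^3=O(a^3)$ by (1). The Cauchy-Schwarz inequality yields $E\varrho(X)^2=o(a^2)$.

Let $\chi$ be smooth and vanish on $[1,\infty)$, and put $v(x)=\chi(\|x\|^2)$. If $\|\Pi x\|<1$, the cone structure gives $\|x\|^2=\|\Pi x\|^2+\varrho(x)^2$. Otherwise, both $x$ and $\Pi x$ have norm at least one. Moreover, $\|\theta+aZ(\theta)\|^2=\|\theta\|^2+a^2+O(a^3)$. Hence

$$Ev(\Pi x+aZ(\Pi x))=v(x)+a^2\chi'(\|x\|^2)+O(a^3+\varrho(x)^2).$$

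Put $Y=\|X\|^2$. Apply (2) and (3), and divide by $c^2$, to obtain

$$E\big[(d+\kappa)\chi'(Y)+2Y\chi''(Y)\big]\to0.$$

The laws of $Y$ are tight, and every weak limit is supported on $[0,1]$. Let $H$ be the distribution function of such a limit. Integration by parts shows that $2y\,dH(y)=(d+\kappa)H(y)\,dy$ on $(0,1)$. So $H(y)$ is a constant multiple of $y^{(d+\kappa)/2}$ there. Theorem 1 excludes an atom at one, so the constant equals one.

Finally, $L\to\infty$, and therefore $S(0)$ converges weakly to $\chi^2_{2m-2}$. □

Now use a circular cone, and let its aperture tend to zero after $a\to0$. Then $\|X_1-X_2\|$ approaches $\big|\|X_1\|-\|X_2\|\big|$. With $t=3$, both sides of (8) tend to $1-(1-1/K)^{d+\kappa}$. The exponent $d+\kappa$ therefore cannot be lowered, even for strictly concave quadratic objectives.

### 5.2 Model 2

One might hope for an honest region that is wide in flat directions and has width $B^{-1/2}$ in well-curved ones. The second model shows that this is impossible. Let

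$$\Theta=[-1,1]^2,\qquad\alpha(x,y)=-x^4-y^2/2,$$

with $G=20$ and the noise of Proposition 2. By Section 4, the optimal diameter has order $B^{-1/6}$.

**Proposition 4.** *Fix $\delta\le1/20$. There is a constant $c_2>0$ such that the following holds for all large $B$. Every honest procedure using at most $B$ evaluations on average in Model 2 has a region of width at least $c_2B^{-4/9}$ in the $y$ direction, with probability at least $2/5$.*

**Proof.** Let $\varphi$ be smooth, supported in $[-1,1]^2$, and equal to one on $[-1/2,1/2]^2$. Put $\zeta=c_1B^{-1/6}$ and $\eta=c_2B^{-4/9}$, so that $\eta/\zeta^2\to0$. For $K>2$ and $t\in[\zeta,2\zeta]$, define

$$\alpha_t(x,y)=\alpha(x,y)+4t^3x+\eta y\,\varphi\Big(\frac{\zeta(x-t)}{K\eta},\frac y{K\eta}\Big).$$

The last term is supported in the strip $|x-t|\le K\eta/\zeta$, where $x\ge\zeta/2$ for large $B$. In the coordinates $(\zeta x,y)$, the Hessian of $\alpha$ is at most $-I$ on this strip, and the Hessian of the last term is $O(1/K)$. Fix $K$ large enough that $\alpha_t$ is concave. Its gradient vanishes at $(t,\eta)$, and condition ii) still holds for large $B$.

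The difference $\nabla\alpha_t-\nabla\alpha$ is $O(\zeta^3)$ outside the strip and $O(\zeta^3+\eta)$ inside it. There are at least $\zeta^2/(3K\eta)$ disjoint strips. Under $\alpha$, one of them receives at most $3KB\eta/\zeta^2$ evaluations on average. For the corresponding $t$, the relative entropy between the two problems is

$$O\big(B\zeta^6+B\eta^3/\zeta^2\big)=O\big(c_1^6+c_2^3/c_1^2\big).$$

Choose $c_1$, and then $c_2$, so that it is at most $\frac14\log(1/\delta)$. As in (14), the region contains both $(0,0)$ and $(t,\eta)$ with probability at least $2/5$. □

## 6 CONCLUDING REMARKS

Under a sign condition and a known second moment bound, suitably randomized replications certify the error of a stochastic approximation at any budget. On a compact feasible set, they can also select the gain.

This generality has a cost. When a normal approximation is known to be accurate, methods based on it should give considerably smaller regions. The constants in Section 4 are far too large for direct use, and we report no computational experiments. Three questions remain open:

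1. What is the best dependence on $d$? The exponent in Theorem 2 is sharp, but (10) and (13) depend differently on the dimension.
2. What is the optimal width of an honest region in a prescribed direction? We have not shown that the exponent $4/9$ in Model 2 is attained.
3. Is there an analog of Theorem 3 for Kiefer-Wolfowitz algorithms, whose bias can violate condition i)?

## REFERENCES

Blanchet, J., P. Glynn, and W. Yang. 2026. Statistical inference for stochastic gradient descent: Beyond finite variance. arXiv:2605.26000.

Chen, X., J. D. Lee, X. T. Tong, and Y. Zhang. 2020. Statistical inference for model parameters in stochastic gradient descent. *Annals of Statistics* 48:251–273.

Edelman, D. 1990. A confidence interval for the center of an unknown unimodal distribution based on a sample of size 1. *The American Statistician* 44:285–287.

Gelfand, S. B., and S. K. Mitter. 1991. Recursive stochastic algorithms for global optimization in $R^d$. *SIAM Journal on Control and Optimization* 29:999–1018.

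Ghadimi, S., and G. Lan. 2013. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization* 23:2341–2368.

Hsieh, M., and P. W. Glynn. 2002. Confidence regions for stochastic approximation algorithms. In *Proceedings of the 2002 Winter Simulation Conference*.

Juditsky, A., and Y. Nesterov. 2014. Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization. *Stochastic Systems* 4:44–80.

Nemirovski, A. S., and D. B. Yudin. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Olshen, R. A., and L. J. Savage. 1970. A generalized unimodality. *Journal of Applied Probability* 7:21–34.

Paul, M., and A. K. Kuchibhotla. 2025. Finite sample valid confidence sets of mode. arXiv preprint.

Pflug, G. Ch. 1988. Stepsize rules, stopping times and their implementation in stochastic quasigradient algorithms. In *Numerical Techniques for Stochastic Optimization*. Springer.

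Sordello, M., N. Dalmasso, H. He, and W. Su. 2019. Robust learning rate selection for stochastic optimization via splitting diagnostic. arXiv:1910.08597.

Takatsu, K., and A. K. Kuchibhotla. 2025. Bridging root-$n$ and non-standard asymptotics: Adaptive inference in M-estimation. arXiv preprint.

Yu, Y., M. Banerjee, and Y. Ritov. 2025. The root finding problem revisited: Beyond the Robbins-Monro procedure. arXiv:2508.17591.

Zhu, W., Z. Lou, Z. Wei, and W. B. Wu. 2024. High confidence level inference is almost free using parallel stochastic optimization. arXiv:2401.09346.

Zhu, Y., S. Chatterjee, J. Duchi, and J. Lafferty. 2016. Local minimax complexity of stochastic convex optimization. In *Advances in Neural Information Processing Systems 29*.

Zhu, Y., and J. Dong. 2019. On constructing confidence region for model parameters in stochastic gradient descent via batch means. arXiv:1911.01483.
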